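# Lower Bounds for the Deformation Method in Arbitrary Coordinates and Along Curved Deformations of the Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Zahl's method minimizes a positive definite quadratic over a polyhedron by deforming the quadratic and following the solution from face to face. One might hope to shorten the path by a good choice of coordinates or of deformation. This note limits both possibilities with a single example.

Given integers $n,q,D\ge2$, $K\ge3$ and a small $\varepsilon>0$, the example has $n$ variables and at most $24qDn^5$ inequalities. In every coordinate system in which stage $k-1$ has a solution at distance at least $\varepsilon$ from the optimum, the remaining stages pass through at least $q^{\lfloor k/2\rfloor}/5$ sets of active constraints. Every deformation whose solution starts at least this far away, which is polynomial of degree at most $D$, and whose condition number stays at most $K$, passes through at least $q^{\lfloor n/2\rfloor}/5$ such sets.

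For fixed $n$ and $D$ these bounds have the best possible order in the number of inequalities. The argument extends to the capacity method and to linear programming.

## 1. INTRODUCTION

Zahl [1] minimizes a positive definite quadratic over a region $U$ defined by $p$ linear inequalities by introducing the $n$ variables one at a time. At each stage the quadratic is deformed, and work is done whenever the set of active constraints, called the restriction set, changes. He proves that the number of changes is finite, for his own deformations and for any positive definite matrix $R(t)$ linear in $t$. He recommends the method for large $p$, since the sizes of its matrices do not depend on $p$. The capacity methods of Houthakker [2] and Markowitz [3] are similar, but move an extra inequality instead.

It is well known that a particular parametric path can be long. Murty [4] gave an exponential example in linear programming, Amenta and Ziegler [5] attained the order $p^{\lfloor n/2\rfloor}$, and Gärtner, Jaggi and Maria [6] gave an exponential example in quadratic programming. Such examples leave open whether another path for the same problem is short.

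Black [7] constructed linear programs in which every straight deformation of the objective from one prescribed vertex is long. The closest earlier result is that of Black and Xue [8], who need no prescribed vertex. They give a polytope with $O(n^2)$ facets and an objective $w$ such that every line of objectives $w+\lambda c$, with $c$ independent of $w$, has at least $2^{n-2}$ solutions.

Those results concern a linear objective moving along one straight line. Zahl's method uses a sequence of sections of $U$, which a change of coordinates makes arbitrary, and its solution moves along curves. A general deformation of the quadratic need not be straight, or even lie in a proper subspace of the symmetric matrices.

This note constructs one region $U$, with $p\le24qDn^5$, for which the problem of minimizing $x'x$ has the following properties. Call a point *distant* if it is at least $\varepsilon$ from the solution.

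1. In any coordinates, if stage $k-1$ has a distant solution, then stages $k,\dots,n$ pass through at least $q^{\lfloor k/2\rfloor}/5$ restriction sets. The coordinates may be arbitrarily oblique and may be chosen with full knowledge of $U$.
2. The same bound holds for the straight deformation from any positive definite matrix with a distant solution. Here $k$ is the number of its eigenvalues within a factor $K$ of the least.
3. The bound holds with $k=n$ for any continuous deformation with a distant initial solution and condition number at most $K$, provided no linear function of $R(t)$ changes sign more than $D$ times.

With $q=D=2$, the first statement says that a run of the basic algorithm can have polynomial length only if its first $O(\log n)$ stages have already found the solution to within $\varepsilon$. The tolerance $\varepsilon$ may be exponentially small, and $K$ exponentially large, while the data keep polynomial length. With $n$ and $D$ fixed and $q$ large, the bounds have order $p^{\lfloor k/2\rfloor}$, which is shown to be exact.

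Several ingredients are borrowed. Combining stretched copies of one hard example is the idea of Black and Xue, whose example for straight lines is smaller than the present one. The piece copied here is a polyhedral approximation to a parabola, in the tradition of Ben-Tal and Nemirovski [9] and close to that of Bach, Disser, Huiberts and Mosis [10]. It uses a sawtooth recursion as in Yarotsky [11]. The copies are oriented by a quantitative version of the rank condensers of [12] and [13]. The new step is to nest the copies at different scales so that a path can evade all of them only if the deformation keeps turning. Crofton's argument bounds the turning.

Section 2 gives definitions, and Sections 3 and 4 construct the example. Section 5 proves the general bound, which is applied in Sections 6 and 7. Section 8 shows that the bounds are sharp and the hypotheses needed. Section 9 treats linear programming.

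## 2. DEFINITIONS AND PRELIMINARIES

Fix integers $n,q,D\ge2$ and $K\ge3$, and a rational $\varepsilon$ with $0<\varepsilon\le1/10$. Put
$$m=n-1,\qquad K_*=K+100\varepsilon^{-2},\qquad e=(1,0,\dots,0)'.$$
A prime denotes transposition. The Euclidean norm is $\|\cdot\|$. The maximum norm, and the matrix norm it induces, are written $|\cdot|$. A vector $w\in\mathbb R^m$ is identified with $(0,w)\in e^\perp$.

The region will have the form
$$U=\{x\in\mathbb R^n: a_i'x\ge1,\ i=1,\dots,p\}.$$
The *restriction set* of $x$ is $I(x)=\{i:a_i'x=1\}$. A path which passes through $N$ distinct restriction sets makes at least $N-1$ transitions in the sense of [1].

Let $B$ be a positive definite symmetric bilinear form on a subspace $L$, and let $x$ minimize $B(x,x)$ over $U\cap L$. There are multipliers $\lambda_i\ge0$, $i\in I(x)$, with $B(x,w)=\sum\lambda_i a_i'w$ for $w\in L$. Taking $w=x$ gives $\sum\lambda_i=B(x,x)>0$. Thus $x$ is on the boundary of $U$, and some convex combination $a$ of the active normals satisfies
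$$a'w=B(x,w)/B(x,x),\qquad w\in L.\tag{2.1}$$

A *deformation* is a continuous family $R(t)$, $0\le t\le1$, of positive definite matrices with $R(1)=\mathrm{Id}$. Its solution, the minimizer of $x'R(t)x$ over $U$, is unique and continuous in $t$.

A vector or matrix function of $t$ has *order at most $D$* if no linear function of its entries takes strictly alternating signs at $D+2$ successive values of $t$. Polynomials of degree $D$ and polygonal paths with $D$ segments have this property.

A deformation has *$k$ soft directions* if there is a fixed $k$-dimensional subspace on which
$$\|R(t)w\|\le K\lambda_{\min}(R(t))\,\|w\|\quad\text{for all }t.\tag{2.2}$$
A deformation with condition number at most $K$ has $n$ soft directions. If $k$ eigenvalues of $R_0$ are at most $K\lambda_{\min}(R_0)$, their eigenvectors give $k$ soft directions for $(1-t)R_0+t\,\mathrm{Id}$.

## 3. TWO COMPONENTS OF THE EXAMPLE

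In this section fix an integer $r\ge0$ with $d=2r<m$, and put $h=q^{-(r+1)}$. Write $u\in\mathbb R^m$ as $(v,\bar u)$ with $v\in\mathbb R^d$, and let $s(u)=|\bar u|$.

**Proposition 1.** There is an explicit function $G\ge0$ on $\mathbb R^m$, the maximum of at most $6qm$ rational affine functions, such that $G(0)=0$ and

(i) $G(u)\ge s(u)^2-h^2$ if $|u|\le2$;

(ii) if $|\bar u|\le1$, then $G(v,\bar u)\le|\bar u|^2$ for some $v\in[0,1]^d$;

(iii) $G(u)\ge3$ if $|u|=2$.

*Proof:* Write $v=(s_1,\sigma_1,\dots,s_r,\sigma_r)$, and put $s_0=s(u)$, $s_{r+1}=1/2$, $\sigma_{r+1}=0$. For each integer $\alpha$ with $|\alpha|\le2q$, let $\bar\alpha\in\{0,1\}$ be its parity. For $0\le i\le r$ define
$$F_{i\alpha}=(\sigma_{i+1}-2\bar\alpha s_{i+1}+\bar\alpha)-(q^2\sigma_i-2\alpha qs_i+\alpha^2),$$
where $\sigma_0=\sigma_0(u)$ is the least number making every $F_{0\alpha}\le0$.

Since $\alpha$ and $-\alpha$ have the same parity, $\sigma_0$ is the maximum of $(4q+1)(m-d)$ affine functions, obtained by replacing $s_0$ by each coordinate of $\bar u$. Put
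$$G(u)=\max\bigl\{0,\ 3(|u|-1),\ \sigma_0,\ 2h^{-2}F_{i\alpha}\ \ (1\le i\le r,\ |\alpha|\le2q)\bigr\}.$$
This uses at most $(4q+3)m+1\le6qm$ affine functions, and (iii) is immediate. With $\delta_i=\sigma_i-s_i^2$,
$$F_{i\alpha}=\delta_{i+1}-q^2\delta_i+(s_{i+1}-\bar\alpha)^2-(qs_i-\alpha)^2.\tag{3.1}$$

For (i) we may assume $G(u)\le4$, so that every $F_{i\alpha}\le2h^2$. Take two consecutive integers in $[-2q,2q]$ which enclose $qs_i$. Their distances from $qs_i$ sum to 1, while the distances of their parities from $s_{i+1}$ sum to at least 1. For one of them, (3.1) therefore gives $F_{i\alpha}\ge\delta_{i+1}-q^2\delta_i$. Hence $\delta_i\ge q^{-2}(\delta_{i+1}-2h^2)$. Starting from $\delta_{r+1}=-1/4$, we obtain
$$\delta_0\ge-h^2/4-2h^2/3\ge-h^2.$$
As $G\ge\sigma_0$, this proves (i).

For (ii), let $s_i$ be the distance from $qs_{i-1}$ to the nearest even integer, and let $\sigma_i=s_i^2$, for $1\le i\le r$. Then $|qs_i-\alpha|\ge|s_{i+1}-\bar\alpha|$ for $i<r$, while $\delta_{r+1}+(s_{r+1}-\bar\alpha)^2=0$. By (3.1), every $F_{i\alpha}$ is nonpositive when $s_0^2$ is substituted for $\sigma_0$. Thus $\sigma_0\le s_0^2$ and $G\le s_0^2$. If $\bar u=0$ this choice gives $v=0$, so $G(0)=0$. Q. E. D.

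Let $\Lambda$ be the least integer bounding the sum of the absolute values of the coefficients, constant included, of each affine function in $G$. Put $\eta=h^2/(3\Lambda)$. Call a subspace of $\mathbb R^m$ *flat* if it has the form $\{(v,Tv):v\in\mathbb R^d\}$ with $|T|\le\eta$.

We next give $n^2$ matrices such that every $d$-dimensional subspace is made flat by at least one of them. Let $C$ be the $m\times m$ Vandermonde matrix with entries $C_{il}=l^{i-1}$, and let $C_1$ consist of its first $d$ rows. All minors of $C$ are at most $H=m!\,m^{m^2}$ in absolute value, and all $d\times d$ minors of $C_1$ are nonzero integers. Put
$$\Gamma=2^{m+1}m!\,H,\qquad \Theta_j=\operatorname{diag}(\Gamma^{j},\Gamma^{2j},\dots,\Gamma^{mj}),\qquad j=1,\dots,n^2.$$
Let $A_j$ be $C\Theta_j$ with its first $d$ rows multiplied by $4n^2\Gamma^{n^4}/\eta$.

**Proposition 2.** Let the columns of $X$ be a basis of a $d$-dimensional subspace $W$, and put $\varphi_j=\det(C_1\Theta_jX)$. Then $\varphi=(\varphi_1,\dots,\varphi_{n^2})$ is nonzero, and $A_jW$ is flat whenever $|\varphi_j|\ge\|\varphi\|/(2n)$.

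*Proof:* If $d=0$, then $\varphi_j=1$ and there is nothing to prove. Otherwise let $X_S$ be the minor of $X$ on a set $S$ of $d$ rows, and scale $X$ so that $\max|X_S|=1$. Let $\omega(S)$ be the sum of the elements of $S$.

The convex function
$$\psi(\tau)=\max_{S:X_S\ne0}\bigl(\log_\Gamma|X_S|+\tau\omega(S)\bigr)$$
has at most $d(m-d)+1$ different slopes. Since $2d(m-d)<n^2$, it is affine on $[j-1,j+1]$ for some $j\in\{1,\dots,n^2\}$. Let $S$ attain the maximum at this $j$. Any line in the maximum with a different slope lies at least 1 below $\psi$ at $j$. This applies to every set obtained from $S$ by exchanging one element.

Multiply $\Theta_jX$ on the right by the inverse of its submatrix on the rows $S$. The result has the identity in those rows. By Cramer's rule its other entries are at most $1/\Gamma$ in absolute value, so its other $d\times d$ minors are at most $m!/\Gamma$ in absolute value. The Cauchy–Binet formula gives
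$$|\varphi_j|\ge\Gamma^{\psi(j)}(1-2^mHm!/\Gamma)\ge1/2.$$
Thus $\|\varphi\|\ge1/2$.

Now take any $j$ with $|\varphi_j|\ge\|\varphi\|/(2n)\ge1/(4n)$. Every $d\times d$ minor of $C\Theta_jX$ has absolute value at most $2^mH\Gamma^{n^2m^2}\le\Gamma^{n^4}$. By Cramer's rule, $C\Theta_jW$ is the graph of a matrix with entries at most $4n\Gamma^{n^4}$ in absolute value. The scaling of the first $d$ rows reduces the norm of this matrix to at most $\eta$. Q. E. D.

## 4. THE EXAMPLE

For a given $r$, call the list of the $n^2$ triples $(G,h,A_j)$ a *round*. For each $r=0,\dots,\lfloor n/2\rfloor-1$, write down its round $8nD$ times. Number all the resulting triples consecutively as $(G_\nu,h_\nu,A^{(\nu)})$, $\nu=1,\dots,J$, and call them *layers*. Then $J\le4Dn^4$.

Let $E$ be the least integer bounding $nK_*$ and all the numbers $\Lambda$, $h^{-2}$, $|A_j|$, $|A_j^{-1}|$ which occur. Put $\rho=1/(6E^4)$. For $y\in\mathbb R^m$ define
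$$g_\nu(y)=\rho^{3\nu}\bigl(G_\nu(\rho^{-2\nu}A^{(\nu)}y)-h_\nu^2\bigr),\qquad1\le\nu\le J,$$
$$g_{J+1}(y)=\rho^{J+1}\max\{y_1,\dots,y_m,\,-y_1-\dots-y_m\}.$$
Let $\ell_1,\dots,\ell_p$ be all the affine functions appearing in these maxima, and let $g=\max_i\ell_i$. The region $U$ is defined by
$$a_i=(1-\ell_i(0),\,-\nabla\ell_i).\tag{4.1}$$
Here $p\le6qmJ+n\le24qDn^5$. The data are rational. They can be computed in time polynomial in $n$, $q$, $D$, $\log K$ and the binary length of $\varepsilon$.

The $n$ normals coming from $g_{J+1}$ are linearly independent and have average $e$. Thus every $x\in U$ can be written $x=z(1,y)$ with $z\ge1$, and this notation is used from now on. Since $a_i'x=z(1-\ell_i(y))$, a boundary point satisfies
$$z(1-g(y))=1,\qquad I(x)=\{i:\ell_i(y)=g(y)\}.\tag{4.2}$$
As $g_\nu(0)<0$ for $\nu\le J$, the point $e$ is a vertex of $U$ with exactly $n$ active inequalities. It minimizes $x'x$ over $U$.

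The choice of $E$ gives
$$\|a_i-e\|\le2\rho E^2\le\varepsilon/10,\tag{4.3}$$
$$g_\nu(y)\le\rho^\nu E^2|y|-\rho^{3\nu}/E\quad(\nu\le J),\qquad 0\le g_{J+1}(y)\le\rho^{J+1}E^2|y|.\tag{4.4}$$
If $|y|\le\rho$, then $0\le g(y)\le\rho$. For a boundary point it follows that
$$|y|\le\rho\quad\text{implies}\quad\|x-e\|\le2n\rho<\varepsilon/4.\tag{4.5}$$

In layer $\nu$ we use the coordinates $u=\rho^{-2\nu}A^{(\nu)}y$ and the box $Z_\nu=\{y:|u|\le2\}$. On this box $|y|\le2E\rho^{2\nu}$. By (4.4), we have there $g_\mu<0$ for $\mu<\nu$, and $g_\mu\le2E^3\rho^{3\nu+1}\le\rho^{3\nu}h_\nu^2$ for $\mu>\nu$. Since $G_\nu\ge0$,
$$\bigl|\rho^{-3\nu}g(y)-G_\nu(u)\bigr|\le h_\nu^2\qquad\text{on }Z_\nu.\tag{4.6}$$
Thus each layer determines the shape of $U$ at its own scale.

## 5. THEORY OF BALANCED PATHS

Let $V$ be a subspace of $e^\perp$ and let $c\in\mathbb R^n$. A boundary point $x$ is *balanced for $(V,c)$* if there are a convex combination $a$ of its active normals and a real number $\gamma$ such that
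$$|a'w-\gamma c'w|\le K_*\|y\|\,\|w\|,\qquad w\in V.\tag{5.1}$$
Such a point is also balanced for $(W,0)$ whenever $W\subseteq V\cap c^\perp$.

Call $x$ *settled in layer $\nu$* if $y\in Z_\nu$ and $x$ is balanced for $(W,0)$ for some $W$ such that $A^{(\nu)}W$ is flat. The subspace $W$ may vary from point to point.

**Proposition 3.** Let $x$ be settled in layer $\nu$, with coordinates $u$ satisfying $s(u)\le1$. Then

(i) $|u|<2$;

(ii) if another boundary point has the same restriction set, and its coordinates $u_1$ satisfy $|u_1|\le2$ and $s(u_1)\le1$, then $|s(u)-s(u_1)|\le\sqrt{20}\,h_\nu$.

*Proof:* Omit the index $\nu$ from $G$ and $h$. Let $\ell$ be the convex combination of the $\ell_i$ corresponding to $a$ in (5.1). Write $\hat\ell$ and $\hat g$ for $\rho^{-3\nu}\ell$ and $\rho^{-3\nu}g$ in the coordinates of the layer. Then $\hat\ell\le\hat g$ everywhere, with equality at $u$ and at $u_1$. We first show that
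$$\hat\ell(u_2)\le s(u_2)^2+3h^2\qquad\text{whenever }|u_2|\le2,\ s(u_2)\le1.\tag{5.2}$$

Write $u_2=(v_2,\bar u_2)$, and choose $v$ for $\bar u_2$ by Proposition 1(ii). Let $A^{(\nu)}W$ be the graph of $T$, and put
$$u_3=u_2+(v-v_2,\ T(v-v_2)).$$
This point is within $3\eta$ of $(v,\bar u_2)$. Hence $|u_3|\le2$ and $G(u_3)\le s(u_2)^2+h^2$. By (4.6), $\hat\ell(u_3)\le s(u_2)^2+2h^2$.

The step $u_3-u_2$ corresponds to a vector $w\in W$ with $|w|\le3E\rho^{2\nu}$. By (5.1),
$$|\hat\ell(u_3)-\hat\ell(u_2)|\le\rho^{-3\nu}K_*m\,(2E\rho^{2\nu})(3E\rho^{2\nu})\le6E^3\rho\le h^2.$$
This proves (5.2).

Taking $u_2=u$ and using (4.6) gives $G(u)\le1+4h^2\le2$. Now (i) follows from Proposition 1(iii).

For (ii), put $s=s(u)$ and $\tilde s=s(u_1)$. By (4.6) and Proposition 1(i), $\hat\ell(u)\ge s^2-2h^2$ and $\hat\ell(u_1)\ge\tilde s^2-2h^2$. Applying (5.2) to the midpoint of $u$ and $u_1$ gives
$$\frac{s^2+\tilde s^2}{2}-2h^2\le\Bigl(\frac{s+\tilde s}{2}\Bigr)^2+3h^2,$$
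that is, $(s-\tilde s)^2\le20h^2$. Q. E. D.

**Proposition 4.** Let $2\le k\le n$. Let $x(t)$ be a continuous path on the boundary of $U$ which starts at least $\varepsilon/4$ from $e$ and ends at $e$. Suppose its parameter interval is divided into at most $2n$ intervals, called legs, such that

(i) each leg has a subspace $V\subseteq e^\perp$ of dimension at least $k-1$ and a function $c(t)$, and $x(t)$ is balanced for $(V,c(t))$ whenever $\|x(t)-e\|<\varepsilon/4$;

(ii) the orders of the functions $c(t)$ sum to at most $D$.

Then the path passes through at least $q^{\lfloor k/2\rfloor}/5$ restriction sets.

*Proof:* Put $r=\lfloor k/2\rfloor-1$ and $d=2r$. By passing to subspaces, assume that each $V$ has dimension $d+1$.

By (4.5), the path starts with $|y|>\rho$. Let $t_\nu$ be the first time at which $|y|=\rho^{2\nu+1}$, for $0\le\nu\le J$. Assign to layer $\nu$ the interval $[t_{\nu-1},t_\nu]$, and to a round the union of the intervals of its layers. Consider the $8nD$ rounds belonging to $r$. Fewer than $2n$ of them fail to lie in a single leg.

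Fix a leg, and let the columns of $Y$ be a basis of its subspace $V$. Define a linear map $\Phi:\mathbb R^n\to\mathbb R^{n^2}$ by
$$\Phi_j(c)=\det\begin{pmatrix}C_1\Theta_jY\\ c'Y\end{pmatrix}.$$
If $c$ is orthogonal to $V$, then $\Phi(c)=0$. Otherwise $W=V\cap c^\perp$ has dimension $d$. Changing to a basis of $V$ which extends a basis of $W$ shows that $\Phi(c)$ is a nonzero multiple of the vector $\varphi$ of Proposition 2.

Say that a round in this leg *turns* if $\Phi(c(t))$ takes in it two nonzero values making an angle of at least $1/(2n)$. Let $\theta$ be a uniformly random unit vector in $\mathbb R^{n^2}$. In a turning round, $\theta'\Phi(c(t))$ takes both signs with probability at least $1/(2\pi n)$. If $c$ has order at most $D_0$, then for each $\theta$ this can happen in at most $D_0$ rounds. Taking expectations, the leg contains at most $2\pi nD_0$ turning rounds. Since
$$2\pi nD+2n<8nD,$$
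some round lies in a single leg and does not turn.

We claim that there is one index $j$ such that, at every time in this round, $V\cap c(t)^\perp$ contains a subspace $W$ with $A_jW$ flat. If $\Phi(c(t))$ vanishes throughout, apply Proposition 2 to any $d$-dimensional subspace of $V$. Otherwise choose a time $t^*$ at which it is nonzero, and an index $j$ with $|\Phi_j|\ge\|\Phi\|/n$ at that time. Since the round does not turn, $|\Phi_j|\ge\|\Phi\|/(2n)$ throughout it. Proposition 2 now gives the claim at all times with $\Phi\ne0$. At the other times use $W=V\cap c(t^*)^\perp$.

Let $\nu$ be the layer of this round with matrix $A_j$. In its coordinates $|u|>2$ at $t_{\nu-1}$, because $\rho^{2\nu-1}>2E\rho^{2\nu}$. At $t_\nu$ we have $|u|\le E\rho<1/10$. Consider the part of the path from the last time before $t_\nu$ at which $|u|=2$, up to $t_\nu$. By (4.5) and the claim, all its points are settled in layer $\nu$.

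By Proposition 3(i), this part starts with $s(u)>1$. Hence $s(u)$ takes every value in $[1/10,1]$. By Proposition 3(ii), the values in this range belonging to one restriction set lie in an interval of length $\sqrt{20}\,h_\nu$. The number of restriction sets is therefore at least $0.9/(\sqrt{20}\,h_\nu)>q^{r+1}/5$. Q. E. D.

## 6. THE ALGORITHM IN ARBITRARY COORDINATES

Let $f_1,\dots,f_n$ be any basis of $\mathbb R^n$. In these coordinates $x'x$ has the matrix $(f_i'f_j)$. Let $L_l$ be the span of $f_1,\dots,f_l$, and write $x\in L_l$ as $x^\circ+\xi(x)f_l$ with $x^\circ\in L_{l-1}$. Stage $l$ of the algorithm [1, Section 4] minimizes over $U\cap L_l$ first
$$\|x^\circ\|^2+(\|f_l\|^2+t)\,\xi(x)^2,\qquad t\text{ from }\infty\text{ to }0,\tag{6.1}$$
and then
$$(1-t)\bigl(\|x^\circ\|^2+\|f_l\|^2\xi(x)^2\bigr)+t\|x\|^2,\qquad t\text{ from }0\text{ to }1.\tag{6.2}$$
Denote either form by $B_t(x,x)$. Both are at least $\|x\|^2/2$.

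Successive stages join continuously, as in [1, Proposition 3]. Indeed, if $x_-$ is the terminal solution of stage $l-1$, the minimum of (6.1) is at most $\|x_-\|^2$. As $t\to\infty$ the solutions stay bounded. Each limit point lies in $U\cap L_{l-1}$ and has norm at most $\|x_-\|$, so it equals $x_-$.

The path is thus uniquely defined from the first stage that has a solution, whether or not degeneracies occur on it. It is this path which is counted. The modified paths obtained by adding an artificial variable [1, Sections 6–8] are not considered.

**Proposition 5.** Let the basis be arbitrary and let $2\le k\le n$. If stage $k-1$ has a solution, and its terminal solution is at least $\varepsilon$ from $e$, then stages $k,\dots,n$ pass through at least $q^{\lfloor k/2\rfloor}/5$ restriction sets.

*Proof:* Let $P_l$ be the orthogonal projection on $L_l$. We first show that
$$\operatorname{dist}(e,L_{k-1})\ge\varepsilon/2.\tag{6.3}$$
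By (2.1), the terminal solution $x$ of stage $k-1$ satisfies $x/\|x\|^2=P_{k-1}a$ for a convex combination $a$ of normals. If (6.3) failed, (4.3) would give $\|P_{k-1}a-e\|<0.6\varepsilon$. Then
$$\|x-e\|=\frac{\|P_{k-1}a-e\|}{\|P_{k-1}a\|}<\frac{0.6\varepsilon}{0.94}<\varepsilon,$$
contrary to hypothesis.

We apply Proposition 4, taking the subproblems (6.1) and (6.2) as legs and $V=L_k\cap e^\perp$ in every leg. Begin the first leg at a finite $t$ so large that the solution is still at least $\varepsilon/4$ from $e$.

Consider stage $k$, at a time when its solution $x$ is within $\varepsilon/4$ of $e$. The number $|\xi(w)|$ is proportional to the distance of $w$ from $L_{k-1}$. Hence (6.3) gives
$$|\xi(w)|\le4\varepsilon^{-1}|\xi(x)|\,\|w\|,\qquad w\in L_k.$$
For the form (6.1), using $B_t(x,x)\ge1/2$, it follows that
$$B_t(w,w)\le2\|w\|^2+3(\|f_k\|^2+t)\xi(w)^2\le49\varepsilon^{-2}B_t(x,x)\|w\|^2.$$
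The inequality between the first and last members also holds for the Euclidean form. It therefore holds for the convex combinations (6.2).

Define $c(t)\in L_k$ by $c(t)'w=B_t(P_ke,w)$ for $w\in L_k$. In each of the two legs $c(t)$ is affine in $t$, so it has order at most 1. We have $x=zP_ke+zP_k(0,y)$ and $z\le2$. By (2.1) and the Cauchy–Schwarz inequality for $B_t$,
$$\Bigl|a'w-\frac{z}{B_t(x,x)}c(t)'w\Bigr|\le98\varepsilon^{-2}\|y\|\,\|w\|,\qquad w\in V.$$
Thus $x$ is balanced for $(V,c(t))$.

Next consider a stage $l>k$. Now $V\subseteq L_{l-1}$, so for $w\in V$
$$B_t(x,w)=z\,y'w-\beta f_l'w,$$
where $\beta=\xi(x)$ in (6.1) and $\beta=(1-t)\xi(x)$ in (6.2). Since $B_t(x,x)\ge z/2$, (2.1) shows that the solution is balanced for $(V,f_l)$. The same holds at $t=\infty$, by (2.1) on $L_{l-1}$. In these legs $c$ is constant and has order 0.

There are fewer than $2n$ legs, and their orders sum to at most $2\le D$. Q. E. D.

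## 7. GENERAL DEFORMATIONS AND THE CAPACITY METHOD

**Proposition 6.** Suppose that a deformation has order at most $D$ and $k\ge2$ soft directions, and that its initial solution is at least $\varepsilon$ from $e$. Then its solution passes through at least $q^{\lfloor k/2\rfloor}/5$ restriction sets.

*Proof:* Let $V$ be the intersection of $e^\perp$ with the subspace in (2.2). Put $c(t)=R(t)e$, which has order at most $D$. For $w\in V$, (2.1) and (2.2) give
$$\Bigl|a'w-\frac{z}{x'Rx}c'w\Bigr|=\frac{z\,|(0,y)'Rw|}{x'Rx}\le\frac{zK\lambda_{\min}\|y\|\,\|w\|}{\lambda_{\min}z^2}\le K\|y\|\,\|w\|.$$
Apply Proposition 4 with one leg. Q. E. D.

With the remarks after (2.2), this proves statements 2 and 3 of the Introduction. The same region also makes the capacity method long for every capacity vector not nearly parallel to the solution.

**Proposition 7.** Let $c$ be a unit vector at distance at least $\varepsilon$ from the line spanned by $e$. As $b$ varies, the minimizers of $x'x$ over $U\cap\{x:c'x\ge b\}$ have at least $q^{\lfloor n/2\rfloor}/5$ restriction sets.

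*Proof:* Let $x(\tau)$ be the point of $U$ nearest to $\tau c$, with $\tau$ going from $1/2$ to 0. This is a continuous path ending at $e$, and $x(\tau)$ is the minimizer for $b=c'x(\tau)$.

The optimality conditions read $x-\tau c=\lambda a$, where $a$ is a convex combination of active normals and $\lambda=x'(x-\tau c)\ge z/2$. Thus $x$ is a boundary point balanced for $(e^\perp,c)$.

If $x(1/2)$ were within $\varepsilon/4$ of $e$, we would have $\lambda\le2$. By (4.3), the component of $c/2=x-\lambda a$ orthogonal to $e$ would then have length less than $\varepsilon/4+\varepsilon/5<\varepsilon/2$, contrary to hypothesis. Proposition 4 applies. Q. E. D.

## 8. SHARPNESS OF THE BOUNDS

By McMullen's upper bound theorem [14], a $k$-dimensional polyhedron defined by $p$ inequalities has $O(p^{\lfloor k/2\rfloor})$ faces when $k$ is fixed. Since $q\ge p/(24Dn^5)$, the bounds for $k=n$ have the largest order possible on any region when $n$ and $D$ are fixed. The following proposition treats the other values of $k$ and the role of the hypotheses.

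**Proposition 8.** Let $2\le k\le n$. On the region $U$:

(i) There is a basis satisfying the hypothesis of Proposition 5 for which stages $k,\dots,n$ pass through $O(p^{\lfloor k/2\rfloor})$ restriction sets.

(ii) There is a deformation with a distant initial solution, condition number at most 3 and order at most $6p$, which passes through at most $2p+1$ restriction sets.

(iii) There is a straight deformation with a distant initial solution and $k$ soft directions which passes through at most $2^n+O(p^{\lfloor k/2\rfloor})$ restriction sets.

The implied constants depend only on $k$.

*Proof:* For (i), take an orthonormal basis in which $f_1$ makes the angle $\arcsin\varepsilon$ with $e$, and $e$ is in the span of $f_1$ and $f_k$. The first axis meets $U$ by (4.3), and $L_{k-1}$ is at distance $\varepsilon$ from $e$. Stage $k$ stays in $U\cap L_k$ and ends at $e$, where the solution then remains. Apply McMullen's bound to $U\cap L_k$.

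For (ii), let $x$ be a boundary point within $2\varepsilon$ of $e$, and let $a$ be a convex combination of its active normals. Put
$$S(x,a)=\mathrm{Id}+aa'-xx'/\|x\|^2.$$
By (4.3), $\|a-x/\|x\|\,\|\le2.1\varepsilon$, so the eigenvalues of $S$ lie in $[1/2,3/2]$. Also $Sx=a$, so $x$ is the solution for $S$.

Intersect the boundary of $U$ with a plane through $0$ and $e$. Take the arc from $e$ to the first point at distance $2\varepsilon$, and traverse it toward $e$. It has at most $p$ segments and $2p+1$ restriction sets. Along each segment keep $a$ equal to a normal active on that segment. At each junction hold $x$ fixed and move $a$ linearly to the next normal. At $x=e$, move $a$ linearly to $e$.

The matrices $\|x\|^2S(x,a)$ form a deformation with at most $2p$ pieces, each quadratic in $t$. Its order is therefore at most $6p$.

For (iii), choose a $k$-dimensional subspace $L$ containing $e$ and otherwise in general position. For each proper face $F$ of $U$, we then have either $L\cap\operatorname{span}F\subseteq\mathbb Re$ or $L+\operatorname{span}F=\mathbb R^n$.

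If $L$ meets a proper face $F$ at a point $x\ne e$, then it meets the relative interior of $F$. To see this, let $F_0$ be the smallest face containing $x$. Write a relative interior point $x_1$ of $F$ as $w+f$, with $w\in L$ and $f\in\operatorname{span}F_0$. For small $\tau>0$, the point
$$x+\tau w=(x-\tau f)+\tau x_1$$
lies in $L$ and in the relative interior of the cone over $F$. A positive multiple of it is the required point. At most $2^n$ faces contain $e$, so at most $2^n+O(p^{\lfloor k/2\rfloor})$ faces of $U$ meet $L$.

Take a boundary point $x_0\in L$ at distance $2\varepsilon$ from $e$, with an active normal $a$. Let $P$ be the orthogonal projection on $L$, and put
$$R_0=PS(x_0,a)P+M(\mathrm{Id}-P),\qquad M\ge2.$$
The straight deformation from $R_0$ satisfies (2.2) on $L$. The vector $R(t)e$ does not depend on $M$. As $t\to1$ it tends to $e$, which is interior to the cone generated by the normals active at $e$. Hence the solution is $e$ for $t\ge t_0$, where $t_0<1$ does not depend on $M$.

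On $[0,t_0]$ the term containing $M$ is a quadratic penalty for leaving $L$. By compactness and uniqueness, the solutions converge uniformly to the solutions over $U\cap L$ as $M\to\infty$. For large $M$ the path therefore starts at least $\varepsilon$ from $e$ and touches only faces which meet $L$. Q. E. D.

For $n\ge4$ and large $q$, part (ii) shows that the restriction on order in Proposition 6 cannot be relaxed from $D$ to $6p$. Part (iii), with $k=2$, shows that the restriction on conditioning in statement 3 cannot be dropped.

## 9. EXTENSION TO LINEAR PROGRAMMING

The inequalities coming from $g_{J+1}$ show that $U_1=U\cap\{x:e'x\le2\}$ is a polytope, and that $e$ is the unique minimizer of $e'x$ over it. A parametric method follows the minimizers of a moving linear objective. We let the objective pause while the solution crosses an optimal face, so that the solution moves continuously. Such pauses do not change the order.

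**Proposition 9.** Let $c(t)\ne0$ have order at most $D$. Let $x(t)$ be a continuous path of minimizers of $c(t)'x$ over $U_1$, starting at least $\varepsilon$ from $e$ and ending at $e$. Then the path passes through at least $q^{\lfloor n/2\rfloor}/5$ restriction sets.

*Proof:* Keep the part of the path after the last time at which $\|x-e\|=\varepsilon$. The added inequality is inactive there, so $c(t)$ is a positive multiple of a convex combination of active normals of $U$. Hence $x(t)$ is a boundary point of $U$ balanced for $(e^\perp,c(t))$. Apply Proposition 4. Q. E. D.

Thus the obstruction found by Black and Xue for straight lines of objectives persists for all polynomial curves of degree at most $D$ and all polygonal paths of at most $D$ segments. The number of inequalities needed grows only linearly with $D$.
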